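\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Sw}{\mathrm{Swap}\mathfrak{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Regret Minimization in General-sum Markov Games\\ and Pseudorandom Generators: An Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy optimization was proposed as a way for all players of a general-sum Markov game to attain swap regret $\poly\cdot T^{1-\alpha}$ in self-play, but the corrected analysis leaves this guarantee unproved. We show that the guarantee is equivalent to a long-standing problem in pseudorandomness. An efficient deterministic algorithm that attains it from finite-precision action values, and that ignores the names of the states, exists \emph{if and only if} pseudorandom generators with logarithmic seed for read-once branching programs can be constructed in polynomial time. The correspondence is quantitative. Nisan's generator yields a decentralized algorithm with swap regret $\poly\cdot T^{1-\Omega(1/\log H)}$ for horizon $H$, and an exponent of $1-\omega(1/\log H)$ would improve on Nisan's seed length. We also prove unconditionally that running one learning rule in every state leads to linear regret, whatever the rule, and that layer-dependent step sizes in $[1/T,1]$ cannot go below $T^{1-1/(H-1)}$. The main observation is that the transitions of a game can run a branching program on the players' actions while leaving no trace in their feedback.
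\end{abstract}

\section{Introduction}

In a normal form game, players who each run a deterministic no-swap-regret algorithm approach a correlated equilibrium in polynomially many rounds, with no coordination \citep{BM}. In a Markov game, low regret against arbitrary opponents is unattainable \citep{LWJ}. Even in self-play, it is computationally hard to compete with history-dependent deviations \citep{FGK}. The remaining candidate for an analogous theory is self-play with Markov deviations, introduced by \citet{Erez}.

Their approach is policy optimization: each player places an online learner at every state and feeds it the action values of that state. Regret then decomposes into local regrets, weighted by visitation probabilities that change over time and that the learners do not see. The conference version of their paper announced a polynomial regret guarantee. After Gatmiry and Golowich found an error, the bound was amended by a factor that depends on the execution and may make it vacuous. The best published unconditional bound we know of, due to \citet{YAB}, is $T^{1-3/(3H+1)}$ for horizon $H$. It becomes useful only after exponentially many episodes in $H$. This leads to the following question.

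\begin{center}\bfseries\itshape
What does it take to recover the normal form guarantee in Markov games,\\ and can policy optimization do it?
\end{center}

We give an exact answer for deterministic algorithms that are \emph{symmetric}, meaning that they act alike at two states of a layer that have always produced the same feedback. The algorithms of \citet{Erez} and \citet{YAB} are symmetric, as is every deterministic algorithm, centralized or not, that is invariant under renaming the states. An efficient algorithm of this kind with polynomial swap regret guarantees exists exactly when one can efficiently construct optimal pseudorandom generators for read-once branching programs. The seed of the generator is the index of the episode.

The reason is as follows. Suppose the same stage game is played at every state. A symmetric algorithm then plays alike throughout each layer, so its feedback does not depend on the transitions. It must therefore produce a single policy sequence that has low regret for \emph{all} transition kernels. We choose a stage game whose Nash equilibria the algorithm fails to find, so that in every episode and layer some players would like to move. Low swap regret says that the direction of this move cannot be predicted from the current state. Since the kernel is arbitrary, the state can hold any small-space function of the earlier moves. The moves are thus large and unpredictable in small space, and we convert them into pseudorandom bits. Conversely, a generator tells the players in which order to replay their past iterates so that different layers look independent.

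\subsection{Summary of contributions}

\begin{itemize}
\item Swap regret $\poly\cdot T^{1-\Omega(1)}$ for efficient deterministic symmetric algorithms is equivalent to the polynomial-time construction of generators with logarithmic seed (Theorem~\ref{thm:main}). If it is attainable in this class, it is attainable by policy optimization.
\item Deterministic policy optimization attains swap regret $\poly(S,A,H)\,T^{1-\Omega(1/\log H)}$ for any number of players. Improving the order $1/\log H$ within the class would give seed length $o(\log^2 n)$, improving on \citet{Nisan}.
\item Every single learning rule, when run at all states, has linear external regret in some game with $H=2$ and $O(\log^2T)$ players. Layer-dependent step sizes in $[1/T,1]$ leave the regret at $\Omega(T^{1-1/(H-1)})$ (Section~\ref{sec:steps}).
\item The corrected algorithm of \citet{Erez} has linear regret even with two players, two actions and exact feedback, so its execution-dependent factor cannot be removed (Appendix~\ref{app:two}).
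\end{itemize}

The first three items concern algorithms that tolerate small errors in the action values, as in the main theorem of \citet{Erez}. For exact feedback we obtain a weaker conclusion (Corollary~\ref{cor:exact}). The reduction to generators uses many players, and it does not cover algorithms that are randomized or that use the names of the states.

\subsection{Related work}

\paragraph{Learning in Markov games.}
\citet{YAB} use step sizes that grow geometrically with the layer. Their bound is for external regret against history-dependent policies, a benchmark incomparable to ours. \citet{Cai} and \citet{Mao} obtain $\widetilde O(1/T)$ convergence for a correlated policy assembled after learning, which does not bound the regret of the policies played. With shared random bits, players can learn layer by layer and then sample from their past iterates \citep{Brown,DGZ}; see also \citet[Section 6.3]{FGK}. Our algorithm derandomizes this known scheme. \citet{BLPS} used a generator to remove shared randomness in multiplayer bandits. Our main contribution is the converse, that a generator is necessary.

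\paragraph{Hardness results for Markov games.}
In the lower bounds of \citet{FGK}, a deviating player uses the history to infer which policy profile is being played. Markov deviations cannot do this. We adapt their idea by letting the transition kernel do the inference. Our stage game draws on the path-following lower bounds of \citet{HPV}, \citet{Bab} and \citet{Rub}, on the maps without approximate fixed points of \citet{LS}, and on concentration in large games \citep{AS}. We need an adversary that is deterministic and efficient, so we give a self-contained construction.

\paragraph{Pseudorandomness for small space.}
To our knowledge, the seed length $O(\log^2 n)$ of \citet{Nisan} is still the best known for programs of polynomial width, even if the construction may take time polynomial in the number of seeds. See \citet{CDG} for recent work. They also report an announced proof of $\mathsf{BPL}=\mathsf L$, which we do not know to yield a better generator. Optimal generators can be constructed if $\mathsf E$ requires circuits of exponential size \citep{IW}, so the equivalent statements in our main theorem are expected to be true. We obtain bits by stopping a martingale, as \citet{BEG} do in their extractor.

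\section{Preliminaries}

\subsection{Problem setup}

\paragraph{Markov games.}
There are $m$ players and $S$ states, divided into layers $\cS_1=\{s_1\},\cS_2,\dots,\cS_{H+1}$. The last layer is a single terminal state. Player $i$ has an action set $\cA_i$ of size at most $A$. A joint action $a$ at $s\in\cS_h$ costs her $\ell^i(s,a)\in[0,1]$, and the next state is drawn from a distribution $P(\cdot\mid s,a)$ on $\cS_{h+1}$. We assume $H,A\ge2$, and call $\max\{m,S,A,H\}$ the \emph{size} of the game. For a product $\pi$ of Markov policies, $V^{i,\pi}$ is the expected total loss of player $i$ from $s_1$. The action value $Q^{i,\pi}(s,b)$ is her expected loss from $s$ onward when her first action is $b$, and $q^\pi(s)$ is the probability of visiting $s$.

\paragraph{Interaction protocol.}
The algorithm knows $T\ge2$, the layers and the action sets. In episode $t\in[T]$ the players use a product $\pi_t$ of Markov policies. Player $i$ then receives a table $\hat Q^i_t$. The feedback is \emph{$\eps$-accurate} if $\|\hat Q^i_t-Q^{i,\pi_t}\|_\infty\le\eps$ for all $i,t$, and guarantees must hold for all such feedback. An algorithm is \emph{efficient} if its policies are rational with bit length polynomial in $T$ and the size, and its running time is polynomial in these and in the length of the feedback.

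\paragraph{Learning objective.}
A swap function $\phi:\cS\times\cA_i\to\cA_i$ turns $\pi^i$ into the policy $\phi(\pi^i)$ that draws $b\sim\pi^i(\cdot\mid s)$ and plays $\phi(s,b)$. Write $\mu\odot\pi^{-i}$ for $\pi$ with the policy of player $i$ replaced by $\mu$. Her swap regret is
\[
\Sw^i_T=\max_\phi\sum_{t=1}^T\Big(V^{i,\pi_t}-V^{i,\phi(\pi^i_t)\odot\pi_t^{-i}}\Big).
\]
External regret restricts $\phi(s,b)$ to depend on $s$ alone. If all swap (respectively, external) regrets are at most $\delta T$, the empirical distribution of play is a $\delta$-approximate correlated (respectively, coarse correlated) equilibrium for these deviations. We use the standard value difference identity \citep[see][]{Erez}:
\begin{equation}\label{eq:vd}
V^{i,\pi}-V^{i,\mu\odot\pi^{-i}}=\sum_{h=1}^H\sum_{s\in\cS_h}q^{\mu\odot\pi^{-i}}(s)\,\ip{Q^{i,\pi}(s,\cdot)}{\pi^i(\cdot\mid s)-\mu(\cdot\mid s)}.
\end{equation}

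\paragraph{Classes of algorithms.}
A deterministic algorithm, possibly centralized, is \emph{symmetric} if the following holds for any $s,s'$ in the same layer. Whenever $\hat Q^i_{t'}(s,\cdot)=\hat Q^i_{t'}(s',\cdot)$ for all $i$ and all $t'<t$, we have $\pi^i_t(\cdot\mid s)=\pi^i_t(\cdot\mid s')$ for all $i$. A \emph{policy optimization} algorithm has the form
\[
\pi^i_t(\cdot\mid s)=\cL_h\big(\hat Q^i_1(s,\cdot),\dots,\hat Q^i_{t-1}(s,\cdot)\big),\qquad s\in\cS_h,
\]
for arbitrary rules $\cL_1,\dots,\cL_H$, which may depend on $T,m,S,A,H$. Deterministic policy optimization is symmetric and decentralized.

\subsection{Generators for branching programs}

A (read-once branching) \emph{program} of length $H$, width $S$ and alphabet $[K]$ consists of a start node in $[S]$, maps $\Gamma_1,\dots,\Gamma_H:[S]\times[K]\to[S]$, and a set of accepting nodes. On input $z\in[K]^H$ it moves at step $h$ from node $u$ to $\Gamma_h(u,z(h))$, and it accepts if its final node is accepting. A list $z_1,\dots,z_N$ \emph{$\delta$-fools} the program if the fraction of accepted entries is within $\delta$ of the acceptance probability of a uniform input.

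An \emph{$n$-generator} is a list that $(1/n)$-fools all binary programs of length $n$ and width $n$. Its seed length is $\log_2N$. A random list of $\poly(n)$ strings is an $n$-generator with high probability, and the problem is to compute one deterministically. We use two known results.

\begin{itemize}
\item \citep{Nisan} If $K$ is a power of two, a list that $\delta$-fools all programs of length $H$, width $S$ and alphabet $[K]$ can be computed deterministically in time $(HSK/\delta)^{O(\log H)}$.
\item \citep{BM} There is an efficient deterministic online learner over $A$ actions whose swap regret on any $K$ loss vectors in $[0,H]^A$ is at most $C_0H\sqrt{AK\log A}$, for an absolute constant $C_0$.
\end{itemize}

\section{Algorithm and main result}

Algorithm~\ref{alg} learns one layer at a time, starting from the last, and stores $K$ iterates at each state. Once a layer is finished, it replays its iterates in the order given by a fixed list. Each player computes this list on her own.

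\begin{algorithm}[ht]
\caption{Policy Optimization with Pseudorandom Replay (player $i$)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{input:} $K$ and a list $z_1,\dots,z_N\in[K]^H$.
\STATE \textbf{initialization:} at each state $s$, start a Blum--Mansour learner with first iterate $x^{i,s}_1$.
\FOR{$h=H$ down to $1$}
\FOR{$\kappa=1$ to $K$}
\STATE Play $N$ episodes. In the $j$th, play uniformly in layers before $h$, play $x^{i,s}_\kappa$ at $s\in\cS_h$, and play $x^{i,s}_{z_j(h')}$ at $s\in\cS_{h'}$ for $h'>h$.
\STATE For each $s\in\cS_h$, average the $N$ vectors $\hat Q^i(s,\cdot)$, clip the result to $[0,H]$, and pass it to the learner at $s$ to obtain $x^{i,s}_{\kappa+1}$.
\ENDFOR
\ENDFOR
\STATE In the remaining episodes, cycle through $j\in[N]$, playing $x^{i,s}_{z_j(h)}$ at $s\in\cS_h$ for all $h$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
The following statements are equivalent.
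\begin{enumerate}
\item[(a)] For some constant $\alpha>0$, an efficient deterministic symmetric algorithm guarantees every player swap regret $\poly(m,S,A,H)\,T^{1-\alpha}$ under $(1/T)$-accurate feedback.
\item[(b)] For some constant $\alpha>0$, an efficient deterministic policy optimization algorithm guarantees every player, under $\eps$-accurate feedback for any $\eps\ge0$,
\[
\Sw^i_T\le O\big(H^{5/2}\sqrt{SA\log A}\;T^{1-\alpha}\big)+2H\eps T.
\]
\item[(c)] An $n$-generator can be computed deterministically in time $\poly(n)$.
\end{enumerate}
Moreover, the bound in (b) holds unconditionally with $\alpha=\Omega(1/\log H)$. If the bound in (a) holds with a nonincreasing, efficiently computable $\alpha(H)=\omega(1/\log H)$, then $n$-generators with seed length $o(\log^2n)$ can be computed in time $n^{o(\log n)}$.
\end{theorem}

Section~\ref{sec:upper} bounds the regret of Algorithm~\ref{alg}. The converse occupies Sections~\ref{sec:stage} and~\ref{sec:extract}, and Section~\ref{sec:proof} combines the two directions.

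\subsection{Bounding regret by the size of a generator}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Suppose all players run Algorithm~\ref{alg} with a list that $\delta$-fools all programs of length $H$, width $S$ and alphabet $[K]$. Under $\eps$-accurate feedback,
\[
\Sw^i_T\le 2H^2KN+T\Big(C_0H^2\sqrt{A\log A/K}+4H^2\delta+2H\eps\Big).
\]
\end{theorem}

\begin{proof}
We may assume $T\ge HKN$, since the regret is at most $HT$.

Consider any family of profiles indexed by $z\in[K]^H$ in which play in layer $h$ depends only on $z(h)$. Fix a starting state, and possibly the first action of player $i$. Her expected loss in a given layer is the acceptance probability of a randomized program of width $S$: it samples the trajectory, and accepts with probability equal to the loss in that layer. A randomized program is a mixture of programs. Hence every value and action value, averaged over the list, is within $H\delta$ of its average over a uniform $U\in[K]^H$.

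Let $\pi[z]$ be the profile that uses the iterates numbered $z(h)$ in layer $h$. For $s\in\cS_h$ put $\bar Q_\kappa(s,\cdot)=\E[Q^{i,\pi[U]}(s,\cdot)\mid U(h)=\kappa]$. Action values at $s$ do not depend on earlier layers, so the $\kappa$th input of the learner at $s$ is within $\eps+H\delta$ of $\bar Q_\kappa(s,\cdot)$. For every swap function $\phi$, writing $\phi_s=\phi(s,\cdot)$, we get
\[
\frac1K\sum_{\kappa=1}^K\ip{\bar Q_\kappa(s,\cdot)}{x^{i,s}_\kappa-\phi_s(x^{i,s}_\kappa)}\le\Delta:=C_0H\sqrt{A\log A/K}+2\eps+2H\delta .
\]
Apply \eqref{eq:vd} to $\pi[U]$ and $\mu=\phi(\pi^i[U])$. For $s\in\cS_h$, the weight depends only on $U(1),\dots,U(h-1)$, and the inner product only on $U(h),\dots,U(H)$. The two are therefore independent. The weights sum to $H$, so the expected gain of $\phi$ is at most $H\Delta$.

Its average gain over the list is then at most $H\Delta+2H\delta$. This accounts for all complete cycles of the last line of the algorithm. At most $HKN+N$ episodes remain, and each contributes at most $H$.
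\end{proof}

\subsection{A stage game with hidden equilibria}\label{sec:stage}

Let $f:[-1,1]^d\to[-1,1]^d$ be $\Lambda$-Lipschitz in $\ell_\infty$, and let $F(x)=f(x)-x$. The \emph{tracking game} of $f$ has $d$ groups of $k$ players. The actions are the multiples of $1/M$ in $[-1,1]$, for an integer $M$. For a joint action $a$, let $x(a)$ be the vector of group averages, and let $x^{-i}(a)$ be the same vector with $a_i$ replaced by $0$. Player $i$ of group $c$ has loss
\[
\ell^i(a)=\tfrac14\big(a_i-f_c(x^{-i}(a))\big)^2 .
\]
For a product distribution $\sigma$, let $\bar x=\bar x(\sigma)=\E_{a\sim\sigma}x(a)$, and let $L^i(\sigma)$ be the vector of expected losses of the actions of player $i$. By Hoeffding's lemma, $\E\|x(a)-\bar x\|_\infty\le\sqrt{2\ln(2d)/k}$. Setting $\tau=(\Lambda+1)(\sqrt{2\ln(2d)/k}+1/k)$, we obtain
\begin{equation}\label{eq:tau}
\E|f_c(x^{-i}(a))-f_c(\bar x)|\le\tau,\qquad
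\E|f_c(x(a))-f_c(\bar x)|\le\tau,\qquad
\E|F_c(x(a))-F_c(\bar x)|\le\tau .
\end{equation}

The next lemma builds $f$ while the algorithm runs, so that play stays far from being a fixed point. Its proof is in Appendix~\ref{app:hide}. Statements about running time refer to rational inputs.

\begin{lemma}[hiding the fixed points]\label{lem:hide}
There is an absolute constant $\Lambda$ such that for all $T\ge2$ and $H\ge1$ there are $d=O(\log(TH))$ and a deterministic polynomial-time procedure with the following behavior. In each of $T$ rounds it is shown $H$ adaptively chosen points of $[-1,1]^d$. For each point $\bar x$ it immediately returns a map $g:[-1,1]^d\to[-1,1]^d$, which is an efficiently computable function of at most $3200$ linear forms with coefficients $\pm1$. At the end it returns an efficiently computable $\Lambda$-Lipschitz map $f$ such that, for every point $\bar x$ shown and its map $g$,
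\begin{enumerate}
\item[(i)] $f(x)=g(x)$ whenever $\|x-\bar x\|_\infty\le1/40$;
\item[(ii)] $\frac1d\|F(\bar x)\|_2^2\ge1/1600$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:answer}
Let $\eps\in(0,1)$ and $k\ge12800\ln(2d/\eps)$. As soon as $\bar x(\sigma)$ has been shown to the procedure, the vectors $L^i(\sigma)$ for the final map $f$ can be computed to within $\eps$, deterministically and in polynomial time.
\end{lemma}

\begin{proof}
Compute the expected losses with $g$ in place of $f$. Each linear form in $x^{-i}(a)$ is a multiple of $1/(kM)$ in $[-d,d]$. The joint law of constantly many forms thus has polynomial support, and is obtained by convolution over the players. By (i) and Hoeffding's inequality, the error is at most $\Pr(\|x^{-i}(a)-\bar x\|_\infty>1/40)\le2de^{-k/12800}\le\eps$.
\end{proof}

\subsection{Extracting a generator from low-regret play}\label{sec:extract}

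Fix $n\ge2$ and set
\[
\nu=32n^3,\qquad M=\nu^3,\qquad R=\nu^4,\qquad H=nM,\qquad G=8HM .
\]
Take a tracking game with this $M$, and with $k$ large enough that $\tau\le1/(2G^2M)$. We consider Markov games of horizon $H$ that have its losses at every state. Each of the layers $2,\dots,H$ is a copy of $[n]\times\{-2R,\dots,2R\}$, and the kernel is left free.

\begin{lemma}[extraction]\label{lem:extract}
Let $\sigma_{t,h}$, for $t\in[T]$ and $h\in[H]$, be product distributions, and let $\bar x_{t,h}=\bar x(\sigma_{t,h})$. Let $\pi_t$ play $\sigma_{t,h}$ at all states of layer $h$. Assume that
\begin{enumerate}
\item[(1)] $\frac1d\|F(\bar x_{t,h})\|_2^2\ge1/n$ for all $t,h$;
\item[(2)] for every kernel, all players have swap regret at most $T/(4M^2)$ on $\pi_1,\dots,\pi_T$.
\end{enumerate}
Then an $n$-generator with $T$ entries can be computed from the vectors $F(\bar x_{t,h})$ in deterministic polynomial time.
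\end{lemma}

\begin{proof}
Throughout, $t$ is uniform in $[T]$, and all expectations include the average over $t$.

\emph{Step 1: the list.}
Divide the layers into $n$ consecutive blocks of $M$ layers. For each $t$ we run an integer counter that starts every block at $0$. Let $X_{t,h}$ be its value on entering layer $h$, and let $J_{t,h}=\mathbf 1\{|X_{t,h}|<R\}$ indicate that it is still running.

We process the layers in order. By (1), we can choose a coordinate $c_h$ such that $F_{t,h}:=F_{c_h}(\bar x_{t,h})$ satisfies
\begin{equation}\label{eq:large}
\E[J_{t,h}F_{t,h}^2]\ge\E[J_{t,h}]/n .
\end{equation}
For each $t$, at most one offset $o\in\{0,1/G,\dots,(G-1)/G\}$ puts $MF_{t,h}+o$ at distance less than $1/(2G)$ from an integer. Choose an offset $o_h$ for which this happens for at most a $1/G$ fraction of the $t$. Let
\[
I_{t,h}=\lfloor MF_{t,h}+o_h\rfloor,
\]
and add $J_{t,h}I_{t,h}$ to the counter. We have $|I_{t,h}-MF_{t,h}|\le1$ and $|I_{t,h}|\le2M$, so the counter stays in $[-2R,2R]$.

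Let $D_{t,j}$ be the counter at the end of block $j$. Put $b_t(j)=1$ if $D_{t,j}>0$, and $b_t(j)=-1$ otherwise. The list is $b_1,\dots,b_T\in\{\pm1\}^n$.

\emph{Step 2: a kernel that runs a given program.}
Fix a binary program of length and width $n$, and let $u_{t,j}$ be its node after reading $j$ bits of $b_t$. View each state as a pair consisting of a node and a counter, with $s_1$ the pair (start node, $0$). In layer $h$, on joint action $a$, the kernel updates the counter as in Step 1, but with $\lfloor MF_{c_h}(x(a))+o_h\rfloor$ in place of $I_{t,h}$. At the end of a block it feeds the resulting bit to the program and resets the counter. After layer $H$ it moves to the terminal state.

For $h$ in block $j$, let $s_{t,h}=(u_{t,j-1},X_{t,h})$. Let $Y_h$ be the random state in layer $h$ under $\pi_t$. The two agree unless the kernel used an increment other than $I_{t,h'}$ in some layer $h'<h$. By the choice of offsets, \eqref{eq:tau} and Markov's inequality, this has probability at most $1/G+2GM\tau\le2/G$ in each layer. Hence
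\begin{equation}\label{eq:couple}
\Pr(Y_h\ne s_{t,h})\le2H/G=1/(4M).
\end{equation}

\emph{Step 3: the increments cannot be predicted.}
We claim that for every $h$ and every $\chi:\cS_h\to[-1,1]$,
\begin{equation}\label{eq:mart}
\big|\E[\chi(s_{t,h})I_{t,h}]\big|\le4 .
\end{equation}
By linearity, it suffices to prove the upper bound for $\chi$ with values $\pm1$. For a player $i$ of group $c_h$, consider the swap function that adds $\chi(s)/M$ to her action at each $s\in\cS_h$ when this is feasible, and changes nothing else. It does not affect her loss in other layers, because neither play nor losses depend on the state. With $y=f_{c_h}(x^{-i}(a))$, it lowers her loss in layer $h$ by at least
\[
\frac{\chi(Y_h)(y-a_i)}{2M}-\frac1{4M^2}.
\]
This is an equality when the move is feasible. Otherwise $a_i=\chi(Y_h)$, the expression is negative, and the gain is zero.

Given $t$, the joint action in layer $h$ is independent of $Y_h$. Averaging over the group and using \eqref{eq:tau} and (2), we get
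\[
\frac{\E[\chi(Y_h)F_{t,h}]-\tau}{2M}-\frac1{4M^2}\le\frac1{4M^2}.
\]
Thus $\E[\chi(Y_h)F_{t,h}]\le2/M$. By \eqref{eq:couple} and $|F_{t,h}|\le2$, we have $\E[\chi(s_{t,h})F_{t,h}]\le3/M$, and \eqref{eq:mart} follows.

\emph{Step 4: most counters stop.}
Fix a block $j$ and let $\rho=\Pr(|D_{t,j}|<R)$. Then $\E[J_{t,h}]\ge\rho$ throughout the block. In layer $h$, the expected square of the counter grows by
\[
\E\big[J_{t,h}(2X_{t,h}I_{t,h}+I_{t,h}^2)\big]\ge-8R+\frac{\rho M^2}{2n}-1 .
\]
For the first term we applied \eqref{eq:mart} to $J_{t,h}X_{t,h}/R$, which is a function of $s_{t,h}$. For the second we used $I_{t,h}^2\ge M^2F_{t,h}^2/2-1$ and \eqref{eq:large}. Summing over the $M$ layers and using $D_{t,j}^2\le4R^2$ gives
\[
\rho\le2n\Big(\frac{4R^2}{M^3}+\frac{9R}{M^2}\Big)\le\frac{26n}{\nu}.
\]

\emph{Step 5: the program is fooled.}
Let $\chi:[n]\to[-1,1]$. For $h$ in block $j$, the product $\chi(u_{t,j-1})J_{t,h}$ is a function of $s_{t,h}$. Summing \eqref{eq:mart} over the block gives $|\E[\chi(u_{t,j-1})D_{t,j}]|\le4M$. Also, $|b_t(j)-D_{t,j}/R|$ is at most $2M/R$ if $|D_{t,j}|\ge R$, and at most $1$ otherwise. Therefore
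\[
\big|\E[\chi(u_{t,j-1})b_t(j)]\big|\le\frac{6M}R+\rho\le\frac{32n}\nu=\frac1{n^2}.
\]
Let $\Phi_j(u)$ be the probability that the program accepts from node $u$ after step $j$, when the remaining bits are uniform. Since $\Phi_{j-1}(u)$ is the average of $\Phi_j$ over the two successors of $u$,
\[
\Phi_j(u_{t,j})-\Phi_{j-1}(u_{t,j-1})=\chi_j(u_{t,j-1})\,b_t(j)
\]
for a function $\chi_j$ bounded by $1/2$. Taking expectations and summing over $j\in[n]$ shows that the list $(1/n)$-fools the program. The list was defined without reference to the program, so it is an $n$-generator.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that the following holds for $n\ge1600$ and $T\le2^n$. Suppose a deterministic symmetric algorithm guarantees swap regret at most $T/n^C$ over $T$ episodes, in every game of size at most $n^C$, under $2^{-n}$-accurate feedback. Then an $n$-generator with $T$ entries can be computed from one run of the algorithm. The additional time is polynomial in $n$, $T$ and the bit length of its policies.
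\end{theorem}

\begin{proof}
Use the parameters and states above, with $d=O(n)$ from Lemma~\ref{lem:hide}. Choose $k=\poly(n)$ so that $\tau\le1/(2G^2M)$ and Lemma~\ref{lem:answer} gives accuracy $2^{-n-1}/H$. For a suitable $C$, the size and $4M^2$ are both at most $n^C$.

We run the algorithm without specifying a kernel, always giving the same feedback at all states of a layer. By symmetry, in episode $t$ it plays a single product distribution $\sigma_{t,h}$ throughout layer $h$. For \emph{every} kernel and every $s\in\cS_h$,
\begin{equation}\label{eq:blind}
Q^{i,\pi_t}(s,b)=L^i(\sigma_{t,h})(b)+\sum_{h'=h+1}^H\ip{L^i(\sigma_{t,h'})}{\sigma^i_{t,h'}} .
\end{equation}
We show the $H$ points $\bar x(\sigma_{t,h})$ to the procedure of Lemma~\ref{lem:hide}, evaluate \eqref{eq:blind} using Lemma~\ref{lem:answer}, and return the result rounded to $n+1$ binary places.

Let $f$ be the final map. For each kernel, this transcript is a run of the algorithm with $2^{-n}$-accurate feedback in the corresponding game. Hence assumption (2) of Lemma~\ref{lem:extract} holds. Assumption (1) follows from Lemma~\ref{lem:hide}(ii).
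\end{proof}

Exact feedback may reveal $f$, but we can then use computational hardness instead. \citet{FGHLP} show that the following problem is $\mathsf{PPAD}$-complete for some constant $\eps_0>0$. Given a map $f:[0,1]^d\to[0,1]^d$ whose coordinates each have the form $\min\{1,x_j+x_{j'}\}$ or $1-x_j$, find $x$ with $\|f(x)-x\|_\infty\le\eps_0$.

\begin{corollary}[exact feedback]\label{cor:exact}
Suppose statement (a) of Theorem~\ref{thm:main} holds under exact feedback. Then a deterministic polynomial-time algorithm, given $1^n$ and any instance of this problem, outputs either a solution of the instance or an $n$-generator.
\end{corollary}

\begin{proof}
Rescale the instance to a $2$-Lipschitz map on $[-1,1]^d$. We may increase $n$ to at least $d/\eps_0^2$, since the strings of a generator can be truncated. Run the algorithm as in the last proof on the tracking game of this map, with $k$ and $T$ sufficiently large polynomials in $n$. Each $f_c$ depends on at most two group averages, so \eqref{eq:blind} can be computed exactly by convolution. Either some $\bar x_{t,h}$ gives a solution, or both assumptions of Lemma~\ref{lem:extract} hold.
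\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
Suppose that for every power of two $K\ge2$, a list as in Theorem~\ref{thm:upper} with $\delta=1/K$ can be computed in time $(HSK)^\gamma$. Nisan's theorem gives $\gamma=O(\log H)$. Statement (c) gives $\gamma=O(1)$, because reading each symbol bit by bit produces a binary program of length and width at most $HSK$.

Choose the largest such $K$ with $(HSK)^{\gamma+1}\le\sqrt T$. Then $KN\le\sqrt T$, the algorithm is efficient, and $K\ge T^{1/(2\gamma+2)}/(2HS)$. Theorem~\ref{thm:upper} gives the bound in (b) with $\alpha=1/(4\gamma+4)$. If no such $K$ exists, that bound follows from $\Sw^i_T\le HT$. This proves that (c) implies (b), as well as the unconditional claim.

Statement (b) implies (a) by taking $\eps=1/T$.

Finally, assume the bound in (a) with a nonincreasing exponent $\alpha(H)$. In games of size at most $n^C$ the regret is at most $n^{O(1)}T^{1-\alpha(n^C)}$. This is at most $T/n^C$ for some $T=n^{O(1/\alpha(n^C))}$. That value of $T$ is $\poly(n)$ if $\alpha$ is constant, and $n^{o(\log n)}$ if $\alpha(H)=\omega(1/\log H)$. In both cases $T\le2^n$ for large $n$, so $2^{-n}$-accurate feedback is $(1/T)$-accurate. Theorem~\ref{thm:lower} now gives an $n$-generator with $T$ entries in time $\poly(n,T)$.
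\end{proof}

\section{A lower bound for tuned step sizes}\label{sec:steps}

The usual policy optimization algorithms use a \emph{single rule} $\cL$, and depend on the layer only through a step size $\eta_h>0$:
\[
\cL_h(g_1,\dots,g_{t-1})=\cL(\eta_hg_1,\dots,\eta_hg_{t-1}).
\]
Examples are softmax natural policy gradient and the algorithms of \citet{Erez} and \citet{YAB}. For this class we prove an unconditional lower bound, with no assumption on the rule. A randomized rule uses independent coins for each player and state.

\begin{theorem}\label{thm:steps}
For all $H,T\ge2$ and $\eps\in(0,1)$ there is $m=O(\log^2(T/\eps))$ with the following property. For every deterministic rule and all step sizes, there is a game with $m$ players, $81$ actions and at most two states per layer in which, under some $\eps$-accurate feedback, some player has external regret
\[
\Omega\Big(T\cdot\min\big\{1,(\eta_1/\eta_H)^{1/(H-1)}\big\}\Big).
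\]
For randomized rules the same holds in expectation with $m=O(\eps^{-2}\log^2T)$.
\end{theorem}

Equal step sizes thus give linear regret, and step sizes in $[1/T,1]$ give $\Omega(T^{1-1/(H-1)})$. For the step sizes of \citet{YAB} the bound is $\Omega(T^{1-3/(3H+1)})$, which is the rate they prove under exact feedback.

\begin{proof}
Choose $h$ with $\eta_h/\eta_{h+1}\ge(\eta_1/\eta_H)^{1/(H-1)}$. Put $\lambda=\min\{1,\eta_{h+1}/\eta_h\}$ and $\lambda'=\min\{1,\eta_h/\eta_{h+1}\}$, so that $\eta_h\lambda=\eta_{h+1}\lambda'$. We use Lemma~\ref{lem:hide} with one point per round, and a tracking game with $M=40$ and $\tau\le1/25600$.

There are two teams of $dk$ players. The game moves deterministically to a state $s\in\cS_h$, where the first team plays the tracking game with losses scaled by $\lambda$. At a state $s'\in\cS_{h+1}$ the second team plays it with losses scaled by $\lambda'$. All other losses are zero. For a joint action $a$ of the first team, let $\beta_c(a)$ be an action nearest to $f_c(x(a))$. For each coordinate $c$ and action $b$ we get one game, in which $s$ leads to $s'$ if $\beta_c(a)=b$, and to the other state of layer $h+1$ otherwise. No other transition depends on the actions.

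Suppose first that the rule is deterministic, and take a large enough $k=O(\log(d/\eps))$. We give the first team at $s$ and the second at $s'$ the vectors of Lemma~\ref{lem:answer}, scaled by $\lambda$ and $\lambda'$. All other feedback is exact. By induction, corresponding players pass identical inputs to $\cL$. Both teams therefore play the same distribution $\sigma_t$, which does not depend on $(c,b)$. Let $\bar x_t=\bar x(\sigma_t)$, and let $a,a'$ be the independent joint actions of the two teams in episode $t$.

In game $(c,b)$, player $i$ in group $c$ of the second team has regret
\[
\lambda'\sum_t\E\big[\mathbf 1\{\beta_c(a)=b\}\big(\ell^i(a')-\ell^i(b,a'_{-i})\big)\big]
\]
against the constant action $b$. The sum over $b$ equals $\lambda'\sum_t\E[\ell^i(a')-\ell^i(\beta_c(a),a'_{-i})]$. The map $y\mapsto\frac14(b-y)^2$ is $1$-Lipschitz on $[-1,1]$. By \eqref{eq:tau} and Jensen's inequality, the average of $\E\,\ell^i(a')$ over group $c$ is at least $\frac14F_c(\bar x_t)^2-\tau$. Again by \eqref{eq:tau}, $\E\,\ell^i(\beta_c(a),a'_{-i})\le\frac14\cdot80^{-2}+2\tau$.

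Averaging over $c$ and $i$, and using Lemma~\ref{lem:hide}(ii), the sum over $b$ is at least
\[
\lambda'T\Big(\frac1{6400}-\frac1{25600}-3\tau\Big)\ge\frac{\lambda'T}{12800}.
\]
Hence some triple $(c,b,i)$ has regret at least $c_0\lambda'T$, where $c_0=1/(81\cdot12800)$.

For a randomized rule, define $\bar x_t$ inductively as the expectation of $x(a)$ over both coins and actions. Show it to the procedure, and give each player of group $c$ the vector $b\mapsto\frac14(b-f_c(\bar x_t))^2$, scaled as before. This feedback is deterministic. All actions of the two teams at $s$ and $s'$ in an episode are therefore independent, and the calculation above holds in expectation.

It remains to check accuracy. Take a large enough $k=O(\eps^{-2}\log(dT))$, so that also $\tau\le\eps/2$. By Hoeffding's inequality, with probability at least $1-c_0/4$ the realized policies of both teams have means within $\eps/(2\Lambda)$ of $\bar x_t$ for all $t$. On this event the feedback is $\eps$-accurate, by \eqref{eq:tau}. From the first episode in which the event fails, we give exact feedback instead. The regret against $b$ always lies in $[-\lambda'T,\lambda'T]$, so this changes its expectation by at most $c_0\lambda'T/2$.
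\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Azrieli and Shmaya(2013)]{AS} Y.~Azrieli and E.~Shmaya. Lipschitz games. \emph{Mathematics of Operations Research}, 2013.
\bibitem[Babichenko(2016)]{Bab} Y.~Babichenko. Query complexity of approximate Nash equilibria. \emph{Journal of the ACM}, 2016.
\bibitem[Beigi et~al.(2017)]{BEG} S.~Beigi, O.~Etesami, and A.~Gohari. Deterministic randomness extraction from generalized and distributed Santha--Vazirani sources. \emph{SIAM Journal on Computing}, 2017.
\bibitem[Blum and Mansour(2007)]{BM} A.~Blum and Y.~Mansour. From external to internal regret. \emph{JMLR}, 2007.
\bibitem[Brown(2021)]{Brown} W.~Brown. Learning in multi-player stochastic games. \emph{UAI}, 2021. arXiv:2210.14280.
\bibitem[Bubeck et~al.(2020)]{BLPS} S.~Bubeck, Y.~Li, Y.~Peres, and M.~Sellke. Non-stochastic multi-player multi-armed bandits: Optimal rate with collision information, sublinear without. \emph{COLT}, 2020.
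\bibitem[Cai et~al.(2024)]{Cai} Y.~Cai, H.~Luo, C.-Y.~Wei, and W.~Zheng. Near-optimal policy optimization for correlated equilibrium in general-sum Markov games. arXiv:2401.15240, 2024.
\bibitem[Cohen et~al.(2026)]{CDG} G.~Cohen, D.~Doron, and N.~Goldgraber. A forward-backward weight analysis of INW for permutation branching programs. arXiv:2607.18168, 2026.
\bibitem[Daskalakis et~al.(2023)]{DGZ} C.~Daskalakis, N.~Golowich, and K.~Zhang. The complexity of Markov equilibrium in stochastic games. \emph{COLT}, 2023.
\bibitem[Erez et~al.(2023)]{Erez} L.~Erez, T.~Lancewicki, U.~Sherman, T.~Koren, and Y.~Mansour. Regret minimization and convergence to equilibria in general-sum Markov games. \emph{ICML}, 2023. Corrected version: arXiv:2207.14211.
\bibitem[Filos-Ratsikas et~al.(2021)]{FGHLP} A.~Filos-Ratsikas, Y.~Giannakopoulos, A.~Hollender, P.~Lazos, and D.~Po\c{c}as. On the complexity of equilibrium computation in first-price auctions. \emph{EC}, 2021. arXiv:2103.03238.
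\bibitem[Foster et~al.(2023)]{FGK} D.~J.~Foster, N.~Golowich, and S.~M.~Kakade. Hardness of independent learning and sparse equilibrium computation in Markov games. \emph{ICML}, 2023. arXiv:2303.12287.
\bibitem[Hirsch et~al.(1989)]{HPV} M.~Hirsch, C.~Papadimitriou, and S.~Vavasis. Exponential lower bounds for finding Brouwer fixed points. \emph{Journal of Complexity}, 1989.
\bibitem[Impagliazzo and Wigderson(1997)]{IW} R.~Impagliazzo and A.~Wigderson. P = BPP if E requires exponential circuits: Derandomizing the XOR lemma. \emph{STOC}, 1997.
\bibitem[Lin and Sternfeld(1985)]{LS} P.-K.~Lin and Y.~Sternfeld. Convex sets with the Lipschitz fixed point property are compact. \emph{Proceedings of the AMS}, 1985.
\bibitem[Liu et~al.(2022)]{LWJ} Q.~Liu, Y.~Wang, and C.~Jin. Learning Markov games with adversarial opponents: Efficient algorithms and fundamental limits. \emph{ICML}, 2022.
\bibitem[Mao et~al.(2024)]{Mao} W.~Mao, H.~Qiu, C.~Wang, H.~Franke, Z.~Kalbarczyk, and T.~Ba\c{s}ar. $\widetilde O(T^{-1})$ convergence to (coarse) correlated equilibria in full-information general-sum Markov games. arXiv:2403.07890, 2024.
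\bibitem[Nisan(1992)]{Nisan} N.~Nisan. Pseudorandom generators for space-bounded computation. \emph{Combinatorica}, 1992.
\bibitem[Rubinstein(2016)]{Rub} A.~Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. \emph{FOCS}, 2016.
\bibitem[Yorulmaz et~al.(2026)]{YAB} A.~E.~Yorulmaz, U.~Ayd{\i}n, and T.~Ba\c{s}ar. Independent reinforcement learning in discounted Markov games. arXiv:2609.00504, 2026.
\end{thebibliography}

\appendix

\section{Deferred proofs}\label{app:hide}

We first construct a map on sequences that has no approximate fixed point. We then embed a finite part of it in the cube.

\begin{lemma}\label{lem:shift}
There is an efficiently computable map $p$ from finitely supported nonnegative sequences $w=(w_0,w_1,\dots)$ to probability vectors on $\{0,1,\dots\}$, and an absolute constant $\Lambda$, such that:
\begin{enumerate}
\item $\|p(w)-p(w')\|_1\le\Lambda\|w-w'\|_\infty$;
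\item if $w$ is supported on $\{0,\dots,J\}$, then $p(w)$ is supported on $\{0,\dots,J+2\}$;
\item $\|p(w)-w\|_\infty\ge1/10$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define a curve by $e_j(y)=(1-|j-y|)_+$ for $y\ge0$, and put $e(y)=e(0)$ for $y<0$. Let $r=r(w)=\min_y\|w-e(y)\|_\infty$. This function is $1$-Lipschitz, and it is computed by solving a linear program for each unit interval of $y$ up to just past the support of $w$.

Suppose $r\le1/5$. Then the entries of $w$ exceeding $1/5$ lie among two adjacent indices, and some index $j^*$ has $w_{j^*}\ge3/10$. Define the position of $w$ by
\[
\xi=\xi(w)=\frac{\sum_j j\,(w_j-1/5)_+}{\sum_j(w_j-1/5)_+}.
\]
The denominator is at least $1/10$, and $|\xi-j^*|\le1$. Let $\omega$ be $10-80r$ clipped to $[-2,2]$, and let $\lambda$ be $4-20r$ clipped to $[0,1]$. Set
\[
p(w)=\lambda\,e(\xi+\omega)+(1-\lambda)\,e(0)\quad\text{if }r\le1/5,\qquad p(w)=e(0)\quad\text{otherwise}.
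\]
So $p$ moves points near the curve forward, moves points further out backward, and sends distant points to the start. Property 2 holds because $\xi\le J$.

For property 1, it suffices to consider $\|w-w'\|_\infty<1/10$, since $p$ is bounded. Suppose $r(w),r(w')\le1/5$. Then $w'_{j^*}>1/5$, so both positions involve only the indices $j^*-1,j^*,j^*+1$. This gives $|\xi(w)-\xi(w')|\le50\|w-w'\|_\infty$, and the claim follows because $e$, $\omega$ and $\lambda$ are Lipschitz. If $r(w)\le1/5<r(w')$, then $\|p(w)-p(w')\|_1\le2\lambda(w)\le40\|w-w'\|_\infty$. If both exceed $1/5$, then $p(w)=p(w')$.

For property 3, suppose $\|p(w)-w\|_\infty<1/10$. If $p(w)$ lies on the curve, then $r<1/10$, and so $p(w)=e(\xi+2)$. If it does not, then necessarily $3/20<r<1/5$ and $\xi>2$. In that case $p(w)$ is a mixture of $e(\xi-2)$ and $e(0)$, and $j^*>1$. In both cases $p_{j^*}(w)=0$, which contradicts $w_{j^*}\ge3/10$.
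\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Write $[x,u]=\frac1d\sum_cx_cu_c$. Choose $3200TH+2T+1$ codewords in $\{\pm1\}^d$ with $|[u,u']|\le1/3200$ for distinct $u,u'$. By Hoeffding's inequality, each codeword rules out at most a $2e^{-\Omega(d)}$ fraction of the cube. Greedy selection therefore succeeds for some $d=O(\log(TH))$, in time $\poly(TH)$.

Call a codeword $u$ \emph{heavy} for $\bar x\in[-1,1]^d$ if $[\bar x,u]>1/40$. If $b\ge1$ codewords are heavy, applying Cauchy--Schwarz to their sum gives $b/40<\sqrt{b+b^2/3200}$. Hence $b<3200$.

The procedure begins with an arbitrary codeword $v_0$. In round $t$ it picks two unused codewords $v_{2t-1},v_{2t}$ that are not heavy for any point shown in rounds $1,\dots,t$. There are enough codewords for this. At the end it sets
\[
w_j(x)=\big([x,v_j]-1/20\big)_+\ \ (0\le j\le2T),\qquad f(x)=\sum_{j=0}^{2T}p_j(w(x))\,v_j,
\]
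with $w_j=0$ for $j>2T$. This map takes values in $[-1,1]^d$, and it is $\Lambda$-Lipschitz by Lemma~\ref{lem:shift}.

Let $\bar x$ be shown in round $t$. If $\|x-\bar x\|_\infty\le1/40$, then $w_j(x)=0$ unless $v_j$ is heavy for $\bar x$, and all heavy indices are at most $2t-2$. Define $g$ by the formula for $f$, with $w_j$ set to zero at all other indices. By property 2 it involves only $v_0,\dots,v_{2t}$, so it is available in round $t$. This proves (i).

For (ii), suppose $\frac1d\|F(\bar x)\|_2^2<1/1600$, and let $p=p(w(\bar x))$, which is supported on $\{0,\dots,2t\}$. For $j\le2T$, Cauchy--Schwarz gives $|[F(\bar x),v_j]|<1/40$, while $|[f(\bar x),v_j]-p_j|\le1/3200$. Hence $|[\bar x,v_j]-p_j|<1/20$, and so $|w_j(\bar x)-p_j|<1/10$. For $j>2T$ both entries vanish. This contradicts property 3.
\end{proof}

\section{A two-player lower bound with exact feedback}\label{app:two}

\citet{Erez} show that follow-the-regularized-leader fails in a non-stationary MDP. On the full simplex, their own log-barrier updates are an optimistic form of that method. We show that the failure occurs in self-play, with a slowly learning opponent supplying the non-stationarity.

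\begin{claim}
Fix a step size $\eta>0$. For all sufficiently large $T$ there is a game with two players, two actions, horizon two and three non-terminal states in which the corrected Algorithm~1 of \citet{Erez}, with the log-barrier and exact feedback, has external regret $\Omega(T)$.
\end{claim}

\begin{proof}
We first write out the algorithm at one state with actions $\{0,1\}$. Let $u_t=Q_t(0)-Q_t(1)$. Let $\psi:\mathbb R\to(0,1)$ be the inverse of $x\mapsto\frac1{1-x}-\frac1x$, the derivative of the barrier. It is increasing, $\psi(-y)=1-\psi(y)$, and $\frac1{y+2}\le\psi(-y)\le\frac1{y+1}$ for $y\ge0$. Base learner $a$ puts mass $\psi(\theta^a_t)$ on action $1$, and $\pi_t$ is the resulting stationary distribution. Here $\theta^a_1=0$ and
\[
\theta^a_{t+1}=\eta\Big(\pi_t(a)u_t+\sum_{j\le t}\pi_j(a)u_j\Big),\qquad\frac{\pi_t(0)}{\pi_t(1)}=\frac{\psi(-\theta^1_t)}{\psi(\theta^0_t)} .
\]

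The game moves from $s_1$ to $s$ if player 2 plays $1$, and to $s'$ otherwise. Player 2 loses $1/(\eta T)$ whenever she plays $0$, and nothing else. She behaves alike at $s$ and $s'$, so her $u_t$ equals $1/(\eta T)$ at all three states. Let $p_t$ be her probability of playing $1$. Her parameters $\theta^a_t$ lie in $[0,1]$, so $p_t\in[1/2,3/4]$.

With the convention $\pi_0=0$, we have $T(\theta^a_{t+1}-\theta^a_t)=2\pi_t(a)-\pi_{t-1}(a)$. This is nonnegative for $a=0$ and at least $1/4$ for $a=1$. Hence $p_{t+1}-p_t=\Omega(1/T)$. The variance of $p_t$ over a uniform $t$ is therefore at least $2\gamma$, for an absolute constant $\gamma\in(0,1/4)$. Let $\bar p$ be its mean.

Player 1 has losses only at $s$. There, action $0$ costs $\bar p+\gamma$, and action $1$ costs $1$ if player 2 plays $1$ and nothing otherwise. From now on $u_t,\theta_t,\pi_t$ refer to player 1 at $s$. The sequence $u_t=\bar p+\gamma-p_t$ is decreasing, with $|u_t|\le1$ and $\sum_{j\le t}u_j\ge\gamma t$. Her regret against action $0$ is
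\[
-\sum_tp_t\pi_t(1)u_t\ge-\sum_tp_tu_t-\sum_t\pi_t(0)\ge\gamma T-\sum_t\pi_t(0).
\]
We show that the last sum is $O(\log T)$, with a constant depending on $\eta$.

Let $t^*$ be the last episode with $u_t\ge0$. Since $\sum_{t\le T}u_t=\gamma T$, we have $t^*\ge\gamma T$. Through episode $t^*+1$ both parameters are nonnegative, so $\pi_t(1)\ge1/2$. For $t\le t^*$ this gives $\theta^1_{t+1}\ge\eta\gamma t/2$ and $\pi_{t+1}(0)\le4/(\eta\gamma t)$. Thus $\sum_{t\le t^*}\pi_t(0)=O(\log T)$, and consequently $\theta^0_t\le O(\log T)$ for all $t$.

For $t\ge t^*$ we have $\theta^0_{t+1}+\theta^1_{t+1}\ge\eta(\gamma^2T-1)$, so $\theta^1_{t+1}\ge\eta\gamma^2T/2$ when $T$ is large. Put $N_t=\sum_{t^*<j\le t}\pi_j(0)$. Then $\theta^0_{t+1}\ge-2\eta N_t$, and therefore
\[
\pi_{t+1}(0)\le\frac{4(1+\eta N_t)}{\eta\gamma^2T},\qquad\text{that is,}\qquad1+\eta N_{t+1}\le(1+\eta N_t)\Big(1+\frac4{\gamma^2T}\Big).
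\]
It follows that $N_T\le e^{4/\gamma^2}/\eta$, so the regret is at least $\gamma T-O(\log T)$.
\end{proof}

\end{document}
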